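# Nadir Values: $\Sigma_2^p$-Completeness for Combinatorial Problems and Certified Bounds under Perturbation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Nadir point records the worst value of each objective over the Pareto set. For two objectives it results from two lexicographic optimizations. We determine its complexity for combinatorial problems with three linear objectives. Deciding whether a Nadir value reaches a threshold is $\Sigma_2^p$-complete, and computing it is $\mathrm{FP}^{\Sigma_2^p}$-complete. This holds for spanning trees, shortest paths and assignments and, under nonuniform reductions, for every class of binary problems with exponentially many feasible solutions. Unless the polynomial hierarchy collapses, polynomially many calls to an integer programming solver therefore do not suffice. For trees and paths they do not give an approximation within any factor.

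We then show that noise removes this obstacle to approximation. Consider $Q$ linear objectives with Gaussian noise of size $\sigma\le n^{-1/2}$ on any compact subset of the unit ball of $\mathbb R^n$. We compute an interval which always contains the Nadir value and has length at most $\epsilon$ with probability at least $1-\eta$. For fixed $Q$ and coefficient vectors of bounded norm this takes $O((\sigma\epsilon^2\eta)^{-(Q-2)})$ scalar subproblems, independently of $n$. For $\sigma\le\epsilon$ and small $\epsilon,\eta$, this order is optimal among all methods that access the feasible set through an optimization oracle.

## 1 Introduction

We study the multicriteria problem

$$\min\ \big(f^1(x),\dots,f^Q(x)\big)\quad\text{subject to } x\in\mathcal X, \tag{MOP}$$

where $\mathcal X\subset\mathbb R^n$ is nonempty and compact and the objectives are continuous.

**Definition 1** *A solution $x'$* dominates *$x$ if $f(x')\le f(x)$ componentwise and $f(x')\ne f(x)$. The undominated solutions are called* Pareto optimal *and form the set $\mathcal X_{Par}$. A solution is* weakly Pareto optimal *if no solution is strictly better in every objective. The* Nadir point *$y^N$ is given by*
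$$y^N_q=\sup\{f^q(x):x\in\mathcal X_{Par}\}.$$

By compactness, for every $x\in\mathcal X$ there is $x'\in\mathcal X_{Par}$ with $f(x')\le f(x)$. Let $(MOP(q))$ be the problem obtained by deleting objective $q$. Ehrgott and Tenfelde-Podehl [8, Theorem 3] showed that these subproblems determine $y^N$. We use their result in the following form.

**Lemma 1** *For every $x\in\mathcal X_{Par}$ and every $q$ there is $x'\in\mathcal X_{Par}$ which is Pareto optimal for $(MOP(q))$ and satisfies $f^q(x')\ge f^q(x)$.*

**Proof:** Choose a Pareto optimal solution of $(MOP(q))$ that is no worse than $x$ in the objectives $i\neq q$. Among the solutions with the same values in these objectives, let $x'$ minimize $f^q$. Then $x'\in\mathcal X_{Par}$. If $f^q(x')<f^q(x)$, it would dominate $x$. □

For $Q=2$ the lemma gives $y^N$ by lexicographic optimization. For $Q=3$ it calls for complete bicriteria efficient sets, which can be exponentially large, although only three numbers are wanted. It is natural to hope that a few well chosen single objective problems would do instead. We prove the following.

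1. For binary problems with three linear objectives, Nadir values are complete for the second level of the polynomial hierarchy. Under nonuniform reductions this is so for every class with exponentially many feasible solutions, whatever its structure (Theorem 1). The same holds for finding the Nadir based compromise solution of [8] (Theorem 6).
2. For spanning trees and shortest paths it is just as hard to tell whether the Nadir value equals the pay-off table estimate or the maximum over all feasible solutions (Theorem 2).
3. For shortest paths with integer weights in $[0,W]$ and fixed $Q\geq 3$, Lemma 1 gives a running time proportional to $W^{Q-2}$. Under the Strong Exponential Time Hypothesis (SETH) the exponent cannot be lowered (Theorem 3).
4. After a Gaussian perturbation of a fixed number of linear objectives, polynomially many subproblems give guaranteed bounds that are close with high probability (Theorem 4). The number of subproblems has the optimal order when the noise is at most the required accuracy and both this accuracy and the failure probability are small (Theorem 5).

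Section 2 reviews earlier work. Section 3 treats the worst case, Section 4 perturbed problems, and Section 5 compromise programming.

## 2 Determining Nadir Values: Earlier Work

### 2.1 Exact Methods and Heuristics

A Nadir value is the result of an optimization over the efficient set [3]. The *pay-off table* evaluates one minimizer of each objective in all the others, and it can be far from the truth [10, 15]. Exact methods for integer programs [4, 13, 14] reduce the enumeration required in [8]. Zheng and Wang [25] treat each Nadir value as a bilevel problem with a scalarization at the lower level. We know of no polynomial bound on the number of subproblems for any of these exact methods. Theorem 1 explains why none is to be expected.

### 2.2 Complexity

Many bicriteria combinatorial problems are NP-hard [19]; see [5] for output-sensitive complexity. Such results concern a different question: the bicriteria spanning tree problem is NP-hard, yet its Nadir point needs only two greedy computations. Bilevel linear programs are NP-complete even with one upper level variable [24]. Completeness for $\Sigma_2^p$ is known for bilevel knapsack problems [7] and for efficient envy-free allocation with an unbounded number of agents [12]. We are not aware of a previous classification of the Nadir problem for combinatorial optimization.

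Our reductions use the classical digit encoding for subset sums. The comparison of two sets of sums goes back to Stockmeyer and Meyer [23], and the use of shattered sets in hardness proofs to Papadimitriou, Schapira and Singer [17].

### 2.3 Perturbed Problems

Smoothed analysis [21] measures performance after a small random change of the data. For bounded integer variables and fixed $Q$, the expected number of Pareto optima is then polynomial [2, 6]. These bounds grow with the number and range of the variables, and they do not cover continuous variables. Our algorithm uses augmented Chebychev problems in the spirit of [22], with both signs of the augmentation term. Like the arguments in [2], its analysis fixes all the noise except one scalar.

## 3 The Complexity of Nadir Values

### 3.1 Theoretical Results

The class $\Sigma_2^p$ consists of the problems of the form "is there $u$ such that for all $v$ a polynomial time test succeeds?", with $u,v$ of polynomial length. The class $\mathrm{FP}^{\Sigma_2^p}$ consists of the functions computable in polynomial time with an oracle for $\Sigma_2^p$. We call a problem hard for it if every such function can be computed in polynomial time from one answer to that problem.

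**Definition 2** *A* class of binary problems *is a set of strings, each describing a nonempty set $\mathcal X\subseteq\{0,1\}^n$, such that $n$ is polynomial in the length of the string and membership in $\mathcal X$ is decidable in polynomial time. An instance consists of such a string and linear objectives with integer coefficients. The class is* rich *if for every $k$ it has a member with $|\mathcal X|\ge 2^k$ and a description of length polynomial in $k$.*

We reduce from the following problem.

> (LEX) Given a Boolean circuit $C(u,v)$ with $u\in\{0,1\}^p$, $p\ge1$, find the largest $u$, read as a binary number, such that $C(u,v)=0$ for all $v$. Denote it by $u^*$, or report that none exists.

Deciding whether $u^*$ exists is the standard $\Sigma_2^p$-complete problem. Computing it is $\mathrm{FP}^{\Sigma_2^p}$-hard by Krentel's argument [16]. Let $u$ list the answers to the oracle queries of a machine, followed by witnesses for the positive answers, and let $v$ try to refute one witness. Then $u^*$ begins with the correct answers.

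The *size* of a circuit counts its inputs and gates.

**Lemma 2** *For a circuit $C(a,v)$ one can construct in polynomial time a system $Ew=t$ in $m=O(\mathrm{size}(C))$ binary variables, with $O(m)$ rows, and a coordinate projection $P$ such that*
$$\{Pw: w\in\{0,1\}^m,\ Ew=t\}=\{a: C(a,v)=1\text{ for some }v\}.$$
*The matrix $E$ is nonnegative and integral, has no zero column, and has row sums at most 5. The entries of $t$ lie in $\{1,2,3\}$.*

**Proof:** Write $C$ with NAND gates and take one variable for every input and gate. A gate $g$ with inputs $\alpha,\beta$ has the correct value exactly when $\alpha+\beta+2g+s=3$ for a new binary variable $s$. For every input $\alpha$ add $\alpha+\alpha'=1$ with a new variable $\alpha'$. Require the output to be 1, and let $P$ select the inputs $a$. □

For a vector $V$ with entries in $\{0,\dots,9\}$ put $\mathrm{dec}(V)=\sum_j10^{j-1}V_j$. This linear expression is injective on such vectors.

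**Proposition 1** *From an instance $C$ of (LEX) one can construct in polynomial time three linear objectives on $\{0,1\}^N$, $N=O(\mathrm{size}(C))$, and an integer $\theta$ such that $y_3^N=\theta+u^*$ if $u^*$ exists, and $y_3^N<\theta$ otherwise. The coefficients have $O(N)$ bits, those of $f^1$ are positive, and $f^2=-f^1$.*

**Proof:** Group the entries of $a\in\{0,1\}^{2p}$ into the pairs $(a_i,a_{p+i})$. We say that $a$ *encodes* $u=(a_1,\dots,a_p)$ if every pair contains exactly one 1. Let $D(a,v)$ be a circuit of size $O(\mathrm{size}(C))$ which outputs 1 exactly in two cases: some pair equals $(1,1)$, or $a$ encodes some $u$ with $C(u,v)=1$.

Call $a$ *free* if $D(a',v)=0$ for all $a'\le a$ and all $v$. The free vectors are of two kinds:

- those with no pair $(1,1)$ and at least one pair $(0,0)$;
- those encoding some $u$ with $C(u,v)=0$ for all $v$.

Put $\gamma_i=2^p+2^{p-i}$ and $\gamma_{p+i}=2^p$ for $i=1,\dots,p$. A vector of the first kind has $\gamma a<p2^p$. A vector encoding $u$ has $\gamma a=p2^p+u$.

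Apply Lemma 2 to $D$, and let $M=1+\sum_i\gamma_i$. The variables of the multicriteria problem are $(z,a,w)\in\{0,1\}\times\{0,1\}^{2p}\times\{0,1\}^m$. Define
$$V(z,a,w)=(zt+Ew,\ a+Pw),$$
$$f^1=\mathrm{dec}(V),\qquad f^2=-f^1,\qquad f^3=Mz+\gamma a-2M\sum_jw_j .$$
All entries of $V$ lie in $\{0,\dots,8\}$. Since $f^2=-f^1$, a solution is Pareto optimal if and only if it minimizes $f^3$ among the solutions with the same vector $V$.

We have $f^3\ge M$ exactly for the solutions $(1,a,0)$. Let $(z',a',w')$ have the same vector $V=(t,a)$ as such a solution.

- If $z'=1$, then $Ew'=0$. Hence $w'=0$ and $a'=a$, so it is the same solution.
- If $z'=0$, then $Ew'=t$ and $Pw'\le a$. Conversely, each such $w'$ gives a solution with $a'=a-Pw'$. By Lemma 2, such a $w'$ exists if and only if $a$ is not free. The resulting solution has $f^3<M$.

Thus $(1,a,0)$ is Pareto optimal if and only if $a$ is free. Since $a=0$ is free,
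$$y_3^N=M+\max\{\gamma a: a\text{ free}\}.$$
The claim follows with $\theta=M+p2^p$. □

A set $\mathcal X\subseteq\{0,1\}^n$ *shatters* a set $S$ of coordinates if its projection onto $S$ is $\{0,1\}^S$. By the Sauer–Shelah lemma [18, 20], $\mathcal X$ shatters a set of size at least $\log|\mathcal X|/\log(n+1)$. Logarithms are to base 2.

The last part of the next theorem assumes a nonuniform version of the Exponential Time Hypothesis [9]:

> (H) There is $\delta>0$ such that, for all large $\ell$, no circuit of size $2^{\delta\ell}$ decides the satisfiability of circuits of size $\ell$.

**Theorem 1** *Let $Q=3$.*

*i) For every class of binary problems, deciding $y_q^N\ge\theta$ is in $\Sigma_2^p$ and computing $y^N$ is in $\mathrm{FP}^{\Sigma_2^p}$.*

*ii) Both problems are complete for their classes for unconstrained binary problems, and for spanning tree, shortest path and assignment problems with nonnegative weights.*

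*iii) For every rich class, both problems are complete under reductions with polynomial advice. Unless the polynomial hierarchy collapses, no polynomial time algorithm with an NP oracle computes $y^N$ on any rich class.*

*iv) Assume (H). There are constants $c,c'>0$ and a polynomial $\pi$ with the following property. For every nonempty $\mathcal X\subseteq\{0,1\}^n$, every circuit that computes $y^N$ on $\mathcal X$ from objectives with $c'n$-bit coefficients has size at least*
$$c\,|\mathcal X|^{c/\log(n+1)}-\pi(n).$$

**Proof:**

i) We have $y_q^N\ge\theta$ if and only if there is $x\in\mathcal X$ with $f^q(x)\ge\theta$ such that no $x'\in\mathcal X$ dominates $x$. Binary search on $\theta$ gives the value.

ii) Proposition 1 covers the unconstrained case. If $\mathcal X$ shatters $N$ coordinates, put the coefficients from Proposition 1 on these coordinates and zero elsewhere. The set of objective vectors is unchanged, and so is $y^N$.

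Take a chain of $N$ four-cycles, glued at opposite vertices, and mark one edge in each cycle. The marked edges are shattered by the spanning trees, and also by the paths joining the two ends. The assignments of size $2N$ shatter the pairs $(2i,2i)$. In each case all feasible solutions have the same cardinality. Adding a constant to all weights therefore makes them nonnegative and shifts $y^N$ by a known amount.

iii) Take a member with $|\mathcal X|\ge2^{N^2}$ and a description of length polynomial in $N$. For large $N$ it shatters at least $N^2/O(\log N)\ge N$ coordinates. This member and these coordinates are the advice, and we proceed as in ii). An algorithm as in the statement would give $\Sigma_2^p\subseteq\mathrm P^{\mathrm{NP}}/\mathrm{poly}$. The hierarchy then collapses by the Karp–Lipton theorem [11], relative to an NP oracle.

iv) Given a circuit $C(v)$ of size $\ell$, add an unused input $u_1$. Then $u^*$ exists if and only if $C$ is unsatisfiable, and Proposition 1 needs at most $c_0\ell$ variables for a constant $c_0$. Choose
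$$\ell=\left\lfloor\frac{\log|\mathcal X|}{c_0\log(n+1)}\right\rfloor .$$
The instance fits on a shattered set, and the reduction has circuits of size polynomial in $n$. For large $\ell$, (H) gives the lower bound $2^{\delta\ell}-\pi(n)$. For bounded $\ell$ the claim holds after enlarging $\pi$. □

Mixed integer linear programs can be solved in polynomial time with an NP oracle. Part iii) therefore excludes every polynomial time method that calls such a solver, and in particular every efficiently constructible compact formulation.

Pairwise comparison of all solutions costs $|\mathcal X|^2$ times a polynomial. So, under (H), part iv) says that a family of feasible sets has quasipolynomial circuits for $y^N$ exactly when it has quasipolynomially many solutions.

### 3.2 Pay-Off Tables and Other Heuristics

A *choice problem* consists of finitely many groups of vectors. A solution picks one vector from each group, and its objective vector is their sum. Sums of sets below are Minkowski sums.

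**Lemma 3** *Let $d=Q-2\ge1$. Let $A=A_1+\dots+A_k$ and $B=B_1+\dots+B_k$, where $A_j,B_j\subset\mathbb Z^d$ are nonempty and have entries of absolute value at most $\omega\ge1$. One can construct in polynomial time a spanning tree problem and a shortest path problem on a simple graph, with $Q$ objectives, such that:*

*i) all weights are nonnegative integers of size $O(dk^2\omega)$, and $f^Q$ has weight 1 on one edge and 0 elsewhere;*

*ii) $y_Q^N=1$ if $A\not\subseteq B$, and $y_Q^N=0$ otherwise;*

*iii) every minimizer of a single objective has $f^Q=0$.*

**Proof:** We first build a choice problem. Let $\iota(y)=(y,-\sum_iy_i)\in\mathbb Z^{Q-1}$, let $e$ be the first unit vector of $\mathbb Z^d$, and put $c=2dk\omega$ and $L=3c$. Group $j\in\{1,\dots,k\}$ contains
$$(\iota(a),0)\ \text{ for }a\in A_j,\qquad(\iota(b+Le),0)\ \text{ for }b\in B_j .$$
Group 0 contains three vectors:
$$\text{top}=(0,1),\qquad\text{test}=(\iota(-kLe),0),\qquad\text{step}=(\iota(Le)-c\mathbf 1,0).$$

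The *level* $\ell$ of a solution is the number of groups in which it uses $B_j$. Let $y$ be the sum of the chosen elements of the sets $A_j$ and $B_j$. Groups $1,\dots,k$ then contribute $\iota(y+\ell Le)$. For any two solutions, $\|\iota(y)-\iota(y')\|_\infty\le c$.

A top solution of level $\ell\ge1$ is dominated by any step solution of level $\ell-1$, because
$$\iota(y'+\ell Le)-c\mathbf 1\le\iota(y+\ell Le).$$

Now consider a top solution of level 0, so that $y\in A$. A step solution has $f^1\ge y_1'+L-c\ge y_1+c$ and does not dominate it. For top and test solutions the first $Q-1$ objectives sum to zero. A dominating solution must therefore agree with it in these objectives and be a test solution. This means
$$y'+(\ell'-k)Le=y .$$
Since $|y_1-y_1'|<L$, this is equivalent to $\ell'=k$ and $y'=y$, which is possible exactly when $y\in B$. This proves ii).

Replacing top by test lowers $f^1$. Replacing it by step lowers each of $f^2,\dots,f^Q$. This proves iii).

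Finally, add a constant to make the first $Q-1$ entries of every vector positive. Represent the groups by consecutive bundles of parallel edges. Both the spanning trees and the paths between the two ends are then the solutions of the choice problem.

To obtain a simple graph, replace each edge by a path consisting of that edge and a new edge of weight zero. This does not affect the paths. The new edges form a forest, and exchanging a missing new edge into a spanning tree lowers $f^1,\dots,f^{Q-1}$ without increasing $f^Q$. So Pareto optimal trees, and minimizers of these objectives, contain all new edges. □

**Example 1** Let $d=k=1$, $A=\{0,1\}$ and $B=\{0\}$. The two groups are
$$\{(0,0,1),\,(-6,6,0),\,(4,-8,0)\}\quad\text{and}\quad\{(0,0,0),\,(1,-1,0),\,(6,-6,0)\}.$$
The top solutions $(0,0,1)$ and $(6,-6,1)$ are dominated by $(0,0,0)$ and $(4,-8,0)$. The top solution $(1,-1,1)$ is Pareto optimal, reflecting that $1\in A\setminus B$.

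**Theorem 2** *For spanning trees and shortest paths with three objectives and nonnegative weights, it is $\Sigma_2^p$-complete to distinguish $y_3^N=1$ from $y_3^N=0$. This holds even if $f^3$ takes only the values 0 and 1 and every pay-off table gives the estimate 0.*

**Proof:** Apply Lemma 2 to $C(u,v)$, with $u$ in the role of $a$. Put
$$A=\{\mathrm{dec}(t,u):u\in\{0,1\}^p\},\qquad B=\{\mathrm{dec}(Ew,Pw):w\in\{0,1\}^m\}.$$
Both are sums of polynomially many sets with one or two elements. We pad with $\{0\}$ to obtain the same number of summands. Now $A\not\subseteq B$ if and only if $u^*$ exists. Apply Lemma 3 with $d=1$. □

Unless the hierarchy collapses, no polynomial time heuristic, even with an NP oracle, approximates $y_3^N$ within any factor. Nor can it guarantee an error below half the distance between the pay-off estimate and $\max_{x\in\mathcal X}f^3(x)$.

### 3.3 Bounded Weights

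Lemma 1 saves one objective. We now show that no second objective can be saved. We use the following theorem of Abboud, Bringmann, Hermelin and Shabtay [1]. Under SETH, for every $\epsilon>0$ there is $\delta>0$ such that Subset Sum with $k$ positive integers and target $T$ cannot be solved in time $O(T^{1-\epsilon}2^{\delta k})$.

**Theorem 3** *Fix $Q\ge3$, and let all weights be integers in $[0,W]$, $W\ge1$. The Nadir point of a shortest path problem can be computed in time $W^{Q-2}$ times a polynomial in the input size. Under SETH, the exponent cannot be replaced by $Q-2-\epsilon$ for any $\epsilon>0$, either for shortest paths or for spanning trees.*

**Proof:** Let $d=Q-2$ and let the graph have $\nu$ vertices. By symmetry we consider $y_Q^N$. Walks with at most $\nu-1$ edges have the same efficient set as paths.

For every vertex, number of edges and vector $y\in\{0,\dots,\nu W\}^d$ of the first $d$ objective values, dynamic programming finds the lexicographically least pair $(f^{Q-1},f^Q)$. Let $(\alpha_y,\beta_y)$ be the least such pair at the target vertex. A finite vector $(y,\alpha_y)$ is efficient for $(MOP(Q))$ exactly when $\alpha_y<\alpha_{y'}$ for all $y'\le y$, $y'\ne y$. Prefix minima decide this for all $y$ in time linear in the size of the table. By Lemma 1, $y_Q^N$ is the largest $\beta_y$ among these $y$.

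For the lower bound, take a Subset Sum instance and discard the numbers above $T$. Write the remaining numbers and $T$ with $d$ digits in base $\beta=\lceil(T+1)^{1/d}\rceil$. Call the digit vectors $b_1,\dots,b_k$ and $(T_1,\dots,T_d)$. A subset has sum $T$ if and only if the sum $y$ of its digit vectors satisfies
$$y_i=T_i+\beta\kappa_i-\kappa_{i-1}\qquad(i=1,\dots,d)$$
for carries $\kappa_i\in\{0,\dots,k\}$ with $\kappa_0=\kappa_d=0$.

For each of these at most $(k+1)^{d-1}$ vectors $y$, apply Lemma 3 with $A=\{y\}$ and $B_j=\{0,b_j\}$. The weights are $O(k^3\beta)$. An algorithm with exponent $d-\epsilon$, where $0<\epsilon<d$, would solve Subset Sum in time $T^{1-\epsilon/d}$ times a polynomial in $k$ and $\log T$. This contradicts [1]. □

## 4 An Algorithm for Perturbed Problems

The hard instances above depend on exact coincidences between objective values. We now show that a little noise makes Nadir values accessible on any feasible set. Throughout this section $Q\ge3$, and we compute $y_Q^N$. The other components follow by renumbering.

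### 4.1 Theoretical Results

For $r\in\mathbb R^{Q-1}$ and $t\in\mathbb R$ consider the scalar problem
$$\min_{x\in\mathcal X}\ F_r(x)+tf^Q(x),\qquad F_r(x)=\max_{i<Q}\big(f^i(x)-r_i\big). \tag{$P(r,t)$}$$
A solution is *$h$-optimal* if its value exceeds the minimum by at most $h$.

Let $\mathcal X_t$ be the weakly Pareto optimal set for the $Q-1$ objectives $f^i+tf^Q$, $i<Q$. This set is nonempty and compact. Put
$$m(t)=\max\{f^Q(x):x\in\mathcal X_t\}.$$

**Lemma 4**

*i) Let $t<t'$. If $x$ is $h$-optimal for $P(r,t)$ and $x'$ is $h'$-optimal for $P(r,t')$, then*
$$f^Q(x')\le f^Q(x)+\frac{h+h'}{t'-t}.$$

*ii) Every optimal solution of $P(r,t)$ lies in $\mathcal X_t$. Every $x\in\mathcal X_t$ is optimal for $P(r(x),t)$, where $r_i(x)=f^i(x)-f^{Q-1}(x)$.*

*iii) The function $m$ is nonincreasing, and $y_Q^N\le m(0)$.*

**Proof:**

i) Compare $x$ with $x'$ in both problems and add the two inequalities. The terms $F_r$ cancel.

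ii) A solution that is strictly better in all $f^i+tf^Q$ has a strictly smaller value in $P(r,t)$. Conversely, in $P(r(x),t)$ the value of $x'$ minus that of $x$ equals
$$\max_{i<Q}\big[(f^i+tf^Q)(x')-(f^i+tf^Q)(x)\big].$$
This is nonnegative when $x\in\mathcal X_t$.

iii) Let $t<t'$ and $x'\in\mathcal X_{t'}$, and let $x$ be optimal for $P(r(x'),t)$. By i) and ii), $f^Q(x')\le f^Q(x)\le m(t)$. The second claim follows from Lemma 1. □

### 4.2 The Algorithm

> **Nadir Enclosure**
>
> **Input:** An (MOP), a bound $R$ with $|f^i|\le R$ on $\mathcal X$ for $i<Q$, and parameters $h,\mu>0$.
>
> **Output:** An interval $[L,U]$ containing $y_Q^N$.
>
> **Step 1:** Let $\Gamma$ be the set of all $r$ with $r_{Q-1}=0$ and $r_i\in2h\mathbb Z\cap[-2R-h,\,2R+h]$ for $i<Q-1$.
>
> **Step 2:** For each $r\in\Gamma$ find $h$-optimal solutions $x_r^+$ of $P(r,\mu)$ and $x_r^-$ of $P(r,-\mu)$.
>
> **Step 3:** Return $L=\max_r f^Q(x_r^+)-h/\mu$ and $U=\max_rf^Q(x_r^-)+3h/\mu$.

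The algorithm solves at most $2(2R/h+2)^{Q-2}$ subproblems. Its bounds are valid without any perturbation.

**Proposition 2** *For every (MOP),*
$$m(2\mu)-\frac{4h}{\mu}\ \le\ L\ \le\ y_Q^N\ \le\ U\ \le\ m(-2\mu)+\frac{4h}{\mu}.$$

**Proof:** Every vector $r(x)$ is within $h$ of a point of $\Gamma$ in the maximum norm. By Lemma 4 ii), every $x\in\mathcal X_t$ is therefore $2h$-optimal for $P(r,t)$ for some $r\in\Gamma$. We prove the four inequalities in order.

If $x\in\mathcal X_{2\mu}$, Lemma 4 i) gives $f^Q(x)\le f^Q(x_r^+)+3h/\mu$ for this $r$. Hence $m(2\mu)\le L+4h/\mu$.

For any $r\in\Gamma$ choose $x\in\mathcal X_{Par}$ with $f(x)\le f(x_r^+)$. Then $F_r(x)\le F_r(x_r^+)$, and the $h$-optimality of $x_r^+$ gives $f^Q(x)\ge f^Q(x_r^+)-h/\mu$. Hence $L\le y_Q^N$.

If $x\in\mathcal X_0$, Lemma 4 i) gives $f^Q(x)\le f^Q(x_r^-)+3h/\mu$ for a suitable $r\in\Gamma$. Hence $y_Q^N\le m(0)\le U$.

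Finally, let $x$ be optimal for $P(r,-2\mu)$. Lemma 4 gives $f^Q(x_r^-)\le f^Q(x)+h/\mu\le m(-2\mu)+h/\mu$. □

The interval can thus be long only if the monotone function $m$ drops sharply near 0. We show that noise translates the argument of $m$ by a random amount. From now on $\|\cdot\|$ is the Euclidean norm, or the operator norm for matrices.

**Definition 3** *In a* $\sigma$-perturbed problem*, $\mathcal X$ is a nonempty compact subset of the unit ball of $\mathbb R^n$, and $f^i(x)=c^ix$ with $c^i=\bar c^i+\sigma g^i$. Here $\|\bar c^i\|\le1$, the $g^i$ are independent standard Gaussian vectors, and $0<\sigma\le n^{-1/2}$. We put $R=\max_i\|c^i\|$.*

By Gaussian concentration, $R\le2+\sigma s$ with probability at least $1-Qe^{-s^2/2}$.

**Theorem 4** *Let $\epsilon,\eta\in(0,1]$. Run the algorithm on a $\sigma$-perturbed problem with $\mu=\sigma\epsilon\eta/(16\sqrt Q)$ and $h=\mu\epsilon/16$. It solves at most*
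$$2\left(\frac{512\sqrt Q\,(1+R)}{\sigma\epsilon^2\eta}\right)^{Q-2}$$
*subproblems. The interval $[L,U]$ always contains the Nadir value $y_Q^N$ of the perturbed problem, and $U-L\le\epsilon$ with probability at least $1-\eta$.*

**Proof:** The count follows from $h\le1$, and the inclusion from Proposition 2. Since $8h/\mu=\epsilon/2$, it remains to bound $Z=m(-2\mu)-m(2\mu)\ge0$.

Condition on $c^Q$. Almost surely $\rho=\|c^Q\|>0$. Put $u=c^Q/\rho$ and
$$\xi=\frac1{Q-1}\sum_{i<Q}\langle g^i,u\rangle,\qquad\tilde g^i=g^i-\xi u\quad(i<Q).$$
This is an orthogonal decomposition of the Gaussian vector $(g^1,\dots,g^{Q-1})$. So $\xi$ is normal with variance $1/(Q-1)$ and is independent of $(\tilde g^1,\dots,\tilde g^{Q-1})$. Condition on the latter as well. Then
$$f^i=\tilde f^i+Tf^Q\quad(i<Q),\qquad T=\sigma\xi/\rho,$$
with fixed functions $\tilde f^i$.

It follows that $m(t)=\tilde m(t+T)$ for a fixed nonincreasing function $\tilde m$ with values in $[-\rho,\rho]$. For such a function
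$$\int_{\mathbb R}\big(\tilde m(s-2\mu)-\tilde m(s+2\mu)\big)\,ds\le8\mu\rho .$$
The density of $T$ is at most $\rho\sqrt Q/(\sigma\sqrt{2\pi})$. The conditional expectation of $Z$ is therefore at most $4\mu\rho^2\sqrt Q/\sigma$.

Since $\mathbb E\rho^2=\|\bar c^Q\|^2+\sigma^2n\le2$, we get $\mathbb EZ\le8\mu\sqrt Q/\sigma=\epsilon\eta/2$. By Markov's inequality, $Z>\epsilon/2$ has probability at most $\eta$. □

If $\mathcal X$ is a polytope, the subproblems are linear programs with one more variable and $Q-1$ more constraints. For convex or mixed integer sets they are convex or mixed integer programs. Polynomial objectives with perturbed coefficients are covered by replacing $\mathcal X$ with its rescaled image under the monomials.

The perturbation cannot simply be dropped. After scaling the instances of Theorem 2 into the unit ball, the two possible Nadir values differ by $n^{-1/2}$.

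### 4.3 Optimality of the Algorithm

We allow a competing algorithm very general subproblems. It knows the perturbed objectives and may use randomness, but it accesses $\mathcal X$ only through *queries*. A query is any lower semicontinuous function $\mathbb R^n\to\mathbb R\cup\{\infty\}$. The answer is its lexicographically smallest minimizer on $\mathcal X$. This includes weighted sums, $\epsilon$-constraint problems and disjunctive constraints of any size.

**Theorem 5** *For every $Q\ge3$ there are $c,\epsilon_0,\eta_0>0$ such that the following holds for $0<\sigma\le\epsilon\le\epsilon_0$ and $0<\eta\le\eta_0$. Suppose that an algorithm estimates $y_Q^N$ within $\epsilon$ with probability at least $1-\eta$ on every $\sigma$-perturbed problem with $n=Q$. Suppose also that it makes at most $N$ queries whenever $R\le2$. Then*
$$N\ge c\,(\sigma\epsilon^2\eta)^{-(Q-2)}.$$

**Proof:** The feasible set will be a stack of discs. A small hole in one disc exposes a point of the next, and the algorithm has to look for the hole.

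*The instances.* Let $\epsilon_0=\min\{1/40,1/(4Q)\}$, and let $\bar c^i$ be the unit vectors. Put
$$H=\Big\{p\in\mathbb R^{Q-1}:\sum_ip_i=0\Big\},\qquad\lambda=5\epsilon,\qquad J=\lfloor1/(4\lambda)\rfloor,\qquad z_j=j\lambda .$$
For $j=0,\dots,J$, *layer* $j$ consists of the points
$$\big(p+\tfrac12\sigma z_j^2\mathbf 1,\ z_j\big)\quad\text{with }p\in H,\ \|p\|\le\tfrac12-z_j .$$
Their union $\mathcal X^0$ lies in the unit ball.

Let $\kappa\in(0,1/4]$ be chosen below, and put $\delta=\sigma\lambda^2\kappa$. Let $\mathcal W$ be a maximal set of points in $\{w\in H:\|w\|\le1/8\}$ with mutual distances at least $14Q\delta$. Comparing volumes gives $|\mathcal W|\ge(112Q\delta)^{-(Q-2)}$.

For $w\in\mathcal W$, obtain $\mathcal X^w$ from $\mathcal X^0$ by removing the points of all even layers with $\|p-w\|<7Q\delta$. The removed sets are pairwise disjoint.

*Dominance.* The first $Q-1$ objectives map a point $(y,z)$ to $Ay+\sigma zg$. Here $A=I+\sigma G$, and the matrix $G$ and the vector $g$ have independent standard Gaussian entries.

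Suppose that $\|G\|\le1$. Then $A$ is invertible and the entries of $A\mathbf 1$ lie in $[1/2,3/2]$. For $p\in H$ we have $\max_ip_i\ge\|p\|/(2Q)$, and hence $\max_i(Ap)_i\ge\|p\|/(4Q)$.

Write $g=A(b+\gamma\mathbf 1)$ with $b\in H$ and $\gamma\in\mathbb R$. A point of layer $j$ has the first $Q-1$ objective values $A\tilde p+o_jA\mathbf 1$, where
$$\tilde p=p+\sigma z_jb,\qquad o_j=\sigma\big(\tfrac12z_j^2+\gamma z_j\big).$$
Call $\tilde p$ its *position* and $o_j$ its *offset*. The two estimates on $A$ give:

(a) At equal positions, a smaller offset is strictly better in the first $Q-1$ objectives.

(b) If $(\tilde p',o')$ is no worse than $(\tilde p,o)$ in these objectives, then $o'\le o$ and $\|\tilde p'-\tilde p\|\le6Q(o-o')$.

*A critical event.* Let $\mathcal E$ be the event that $\|G\|\le1$, $\|g^Q\|\le1$, $\|b\|\le1$, and
$$\gamma=-z_j-\lambda/2+s\quad\text{for some even }j<J\text{ and some }s\in(0,\lambda\kappa].$$
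The admissible values of $\gamma$ form a subset of $[-1,1]$ of measure at least $J\lambda\kappa/2\ge\kappa/16$. Given $G$ with $\|G\|\le1$, the density of $(b,\gamma)$ on $\{\|b\|\le1,\ |\gamma|\le1\}$ is bounded below by a positive constant depending only on $Q$. Thus $\mathbb P(\mathcal E)\ge c_1\kappa$ with $c_1=c_1(Q)>0$.

Take $\eta_0=c_1/16$ and $\kappa=4\eta/c_1$, so that $\mathbb P(\mathcal E)\ge4\eta$. On $\mathcal E$ we have $R\le2$, and $|f^Q-z_l|\le\sigma$ on layer $l$. Moreover,
$$o_{l+1}-o_l=\sigma\lambda\big((l-j)\lambda+s\big).$$
As $s\le\lambda/4$, layer $j$ has the smallest offset, and layer $j+1$ has the second smallest. Both are unique, and $0<o_{j+1}-o_j\le\delta$.

*The Nadir values on $\mathcal E$.* In $\mathcal X^0$, take a point of a layer $l>j$. Layer $j$ contains a point with the same position, since its radius is larger by $z_l-z_j\ge\sigma(z_l-z_j)\|b\|$. That point dominates the given one, by (a) and $\lambda>2\sigma$. Hence $y_Q^N\le z_j+\sigma$ for $\mathcal X^0$.

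In $\mathcal X^w$, take the point $x$ of layer $j+1$ with $p=w-\sigma\lambda b$. It is feasible, because $j+1$ is odd and $\|p\|\le1/4$. Its position is that of the centre of the hole in layer $j$. By (b), any other point of $\mathcal X^0$ that is no worse in the first $Q-1$ objectives lies in layer $j$, within $6Q\delta$ of that position. All these points have been removed. So $x$ is Pareto optimal, and $y_Q^N\ge z_{j+1}-\sigma$ for $\mathcal X^w$.

The two Nadir values differ by at least $3\epsilon$, so no estimate is correct for both.

*The queries.* Suppose that $N\le|\mathcal W|/2$. Fix an outcome in $\mathcal E$ and the random choices of the algorithm, and run it on $\mathcal X^0$. The answers meet at most $N$ of the removed sets. For every other $w$ they are also the answers on $\mathcal X^w\subset\mathcal X^0$, so the run is the same.

The algorithm therefore errs on $\mathcal X^0$ or on at least half of the sets $\mathcal X^w$. Taking expectations,
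$$\mathbb P(\text{error on }\mathcal X^0)+\frac2{|\mathcal W|}\sum_{w\in\mathcal W}\mathbb P(\text{error on }\mathcal X^w)\ \ge\ \mathbb P(\mathcal E)\ \ge\ 4\eta .$$
The left side is at most $3\eta$, a contradiction. Hence $N>|\mathcal W|/2$, and $\delta=100\sigma\epsilon^2\eta/c_1$ gives the claim. □

## 5 Consequences for Compromise Programming

For positive weights $w_i$, the compromise problem proposed in [8] is
$$\max_{x\in\mathcal X}\ \min_{i}\ w_i\big(y_i^N-f^i(x)\big)\quad\text{subject to }f(x)\le y^N. \tag{CP}$$
One might hope to find an optimal solution without computing $y^N$. This is no easier.

**Theorem 6** *For three linear objectives and rational weights, finding an optimal solution of (CP) is $\mathrm{FP}^{\Sigma_2^p}$-complete for the problems in Theorem 1 ii). Under reductions with polynomial advice it is complete for every rich class.*

**Proof:** Once $y^N$ is known, an NP oracle finds an optimal solution. For hardness it suffices to treat the unconstrained case, since shattering transfers the result as before.

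Write the instance of Proposition 1 as $(s,-s,\varphi)$. Let $\varphi^N$ be its third Nadir value, and put $\Delta=\varphi^N-\min\varphi$. The minimum is easy to compute, so it is enough to recover $\Delta$.

Let $S=\max s$ and $\Lambda=S+1$. Choose $b$ of polynomial size with $J=2^b-1\ge3(\max\varphi-\min\varphi)+2$. Add $b$ binary variables representing $j\in\{0,\dots,J\}$, and set
$$f^1=s+\Lambda j,\qquad f^2=-f^1,\qquad f^3=3\varphi+j,\qquad w=(J,\,1/\Lambda,\,1).$$
The value of $f^1$ determines both $s$ and $j$. Hence $y^N=(S+\Lambda J,\ 0,\ 3\varphi^N+J)$.

Put $\tau=(3\Delta+J)/2\le J-1$. A minimizer of $\varphi$, together with $j=\lfloor\tau\rfloor$, is feasible for (CP) and has value at least $\lfloor\tau\rfloor$. For any solution, the second term in (CP) is less than $j+1$ and the third is at most $2\tau-j$. Every optimal solution therefore satisfies $\lfloor\tau\rfloor\le j\le\lceil\tau\rceil$. Thus $\Delta$ is the integer nearest to $(2j-J)/3$. □

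## 6 Conclusions

For spanning trees, shortest paths and assignments, the third objective moves the Nadir point from polynomial time to completeness for $\mathrm{FP}^{\Sigma_2^p}$. Under nonuniform reductions, no rich class of binary problems avoids this. For shortest paths with bounded weights, the reduction to $Q-1$ objectives gives the best exponent under SETH. For perturbed linear objectives, the same reduction leads to guaranteed bounds from a number of subproblems that is optimal in the range of Theorem 5.

Three questions are not settled here. We do not know whether the factor $\log(n+1)$ in Theorem 1 iv) can be removed. The upper bound in Theorem 3 is proved for paths but not for spanning trees. Finally, the sets in Theorem 5 are not convex, and fewer subproblems may suffice for convex sets or for $\sigma>\epsilon$.
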